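# Constraint Networks without Compactness: SRIQ over Every Flow of Time, with Limiting Examples

Claude

*Autonomous unpublished manuscript*

## Abstract

Description logics with constraint networks, such as Bhardwaj's SROIQ(C), require an ω-admissible constraint system. The compactness part of this requirement excludes integer time and every other infinite scattered flow of time. We study how far it can be dropped, for the logic without nominals or the universal role, and with numbers in unary.

For **every** fixed nonempty class of linear orders, with point constraints or with Allen constraints over all intervals, consistency is ExpTime-complete for SHIQ(C) and 2ExpTime-complete for SRIQ(C). The class need not be effectively given.

Three constructions mark the limits of this improvement. The first determines exactly which classes of flows give the same logic of points. The second gives a non-elementary lower bound on any blocking bound that is to serve all flows at once. The third gives non-compact systems with the same satisfiable finite networks as Allen's algebra and RCC8, over which consistency is undecidable.

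**Keywords:** *Description Logic, Constraint Networks, ω-Admissibility, Scattered Linear Orders, Blocking*

# 1 Introduction

Many ontologies have to say when things happen. Constraint networks allow this: elements of the domain carry time points or intervals, and concepts compare them. Since a knowledge base (KB) may have only infinite models, it may describe an infinite network, of which a reasoner sees only finite parts.

Bhardwaj [1], following Lutz and Miličić [2], deals with this by admitting only ω-admissible constraint systems. Their patchwork property lets finite solutions be combined, and their compactness property passes from finite networks to infinite ones.

For time, compactness is a substantial commitment. All infinite linear orders satisfy the same finite networks. However, infinitely many successive events fit before a deadline in ℚ and in ω+1, and do not fit in ℤ. We ask what remains when the flow of time may be chosen freely.

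## 1.1 Related Work

For ω-admissible domains whose finite networks can be solved in exponential time, ExpTime bounds are known for ALC [3] and for an extension with counting and nominals [4]. Demri and Gu [5] obtain such bounds by automata, under conditions of a similar kind.

Non-compact domains have been treated individually or through sufficient criteria. Decidability results cover the integers and their lexicographic powers [6, 7], and some classes of tree-like orders [8]. The ExpTime bound for the integers is due to Labai, Ortiz and Šimkus [9]; see also Demri and Quaas [10]. Segoufin and Toruńczyk [11] treat general linear orders, but on words. We know of no earlier result covering all linear orders for the tree-shaped networks that KBs generate.

We borrow two ideas from this literature. One is to split lexicographic orders into coordinates [6]. The other is to use a necessary condition for solvability in ω that is sufficient on regular trees [9, 10], an idea that goes back to [12]. The passage to arbitrary orders rests on Laver's theorem [13]. We use the syntax and semantics of [1], but do not rely on its decidability claim.

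## 1.2 Contribution of the work

For the logic without nominals or the universal role, and with unary numbers, we prove the following.

- Consistency has the same complexity as without constraints, over the points or the intervals of any fixed nonempty class of flows (Theorem 1).
- There are countably infinitely many different logics of points, and we give a complete invariant for them (Theorem 2).
- There are KBs of size polynomial in d, and flows over which they are consistent, such that every model has a number of non-bisimilar elements that is a tower of exponentials of height d−1 (Theorem 3).
- For Allen's relations on restricted sets of intervals, and for RCC8 on restricted sets of regions, patchwork and decidable satisfiability do not suffice for decidability (Theorem 4).

## 1.3 Organization of the Report

Chapter 2 presents the decision procedure, and Chapter 3 the three constructions. The proofs are in Appendices A and B.

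# 2 Reasoning over Arbitrary Flows of Time

## 2.1 Constraint Systems

A **constraint system** C = ⟨Rel, 𝔐⟩ consists of a finite set of binary relation symbols and a class of complete networks. In a complete network, exactly one relation holds for each pair of variables. A network is satisfiable if it maps into a member of 𝔐 with its constraints preserved.

A **flow** is a nonempty linear order. We write X ≤ Y if X embeds in Y, X\* for the reverse of X, and X+Y for X followed by Y. The product X·Y replaces each point of Y by a copy of X. An order is **scattered** if ℚ does not embed in it.

A nonempty class 𝓛 of flows gives two systems, each with one network for every L ∈ 𝓛.

- **Pt(𝓛)** has the points of L as variables, and the relations <, =, >.
- **Int(𝓛)** has all pairs x < y of L as variables, and Allen's thirteen relations.

If 𝓛 contains an infinite flow, the satisfiable finite networks are the same as over ℚ. If moreover all its flows are scattered, compactness fails.

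## 2.2 The Logic

**SRIQ(C)** is the logic of [1] without nominals and the universal role. It extends SRIQ by:

- concrete roles g, which may have many values, with inclusions g ⊑ g′ and functionality assertions;
- constraint individuals i, which name distinct values, with assertions g(a,i) and (i r i′);
- concepts ≥_c n g and ≤_c n g, which count values;
- concepts ∃_c U,U′.r and ∀_c U,U′.r, where each of U, U′ is g, {i}, or Sg with S a simple role.

An interpretation takes its values from one network of 𝔐. The last two concepts say that some pair, respectively every pair, of a U-value and a U′-value is in relation r. We do not need the path normal form of [1], which lets only one of U, U′ contain an abstract role.

**SHIQ(C)** and **ALCF(C)** are the fragments based on SHIQ and on ALC with functional roles. Numbers are written in unary.

## 2.3 Knowledge Base Transformation

A **constraint automaton** has finitely many states, some of them initial, an arity m ≥ 1, and k ≥ 1 registers. A transition gives states to a node and its m children, together with a total preorder on their (m+1)k registers.

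A **run over L** gives each node of the infinite m-ary tree a state and k values from L. The root has an initial state, and each node with its children matches a transition. A run over X yields a run over every Y ≥ X.

**Proposition 1.** *From a SHIQ(C) KB with point or Allen constraints one can compute, in exponential time, a constraint automaton with polynomial m and k such that, for every flow L, the KB has a model over L iff the automaton has a run over L. For SRIQ(C) the same holds with bounds one exponential higher.*

## 2.4 Finitary Flows

Let 𝓕 be the least class of orders that contains 0 and 1 and is closed under X+Y, X·ω and X·ω\*. We call its members **finitary**. They are countable and scattered.

**Proposition 2.** *A constraint automaton with a run over a scattered flow L has a run over some finitary X ≤ L.*

So a class of scattered flows matters only through the finitary orders that embed in its members. These can be described by **terms** with one parameter n:

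t ::= 0 | 1 | t+t | t·κ, where κ is one of n, ω, ω\*, ωⁿ, (ωⁿ)\*.

Substituting a positive integer for n gives an order t[n] ∈ 𝓕, and t[n] ≤ t[n+1]. Put

↓t = {X ∈ 𝓕 : X ≤ t[n] for some n}.

**Proposition 3.** *Every downward closed proper subset of 𝓕 is a finite union of sets ↓t.*

## 2.5 Symbolic Runs

A **symbolic run** labels each node with a transition. The root state is initial, and neighbouring transitions agree on their shared state and on the order of their shared registers. It is **regular** if it has finitely many distinct subtrees.

Its **network** has the registers of all nodes as vertices. We add a least vertex −∞ and a greatest vertex +∞. These count as registers of every node, but receive no values in a solution. Let ⪯ be the transitive closure of the local preorders, and ≺ its strict part.

The network always has a solution in ℚ, constructed from the root downwards. Hence ⪯ agrees with each local preorder.

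A **window** at a node is a pair a ≺ b of its registers. A window (a′,b′) at a child **refines** it if a ⪯ a′ and b′ ⪯ b. The step is **proper** if one of these comparisons is strict. A **descent** is an infinite sequence of windows, each refining the previous one. Consider the following conditions.

- **(F)** No descent has infinitely many proper steps.
- **(N)** No descent that starts with an upper end other than +∞ has infinitely many proper steps.
- **(W)** In no descent does the upper end decrease strictly infinitely often.
- **(S)** Splitter has no winning strategy in the game below.

The game starts at the root window (−∞,+∞). At each move Splitter either picks a refining window or *splits*. To split, he offers two refining windows (a′,b′) and (a″,b″) with b′ ⪯ a″, at the same or different children, and his opponent picks one. Splitter wins if he splits infinitely often.

**Proposition 4.** *The network of a symbolic run has the following properties.*

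1. *It has a solution in an ordinal iff (W) holds.*
2. *It has a solution in a scattered order iff (S) holds.*
3. *A solution in a finite order implies (F), and a solution in ω implies (N). Both converses hold if the run is regular.*

Part 3 is essentially the criterion of [9, 10]. We prove it in the form needed here.

## 2.6 The Algorithm

Fix 𝓛, and let D be the set of finitary orders that embed in some member of 𝓛. Given a KB, construct the automaton of Proposition 1.

**Case 1: some flow in 𝓛 is not scattered.** Accept iff there is a symbolic run.

**Case 2: all flows are scattered and D = 𝓕.** Accept iff some symbolic run satisfies (S).

**Case 3: otherwise.** By Proposition 3, D is a finite union of sets ↓t. A point of t[n] is given by an occurrence of 1 in t, together with a coordinate for each product above that occurrence. Two points are compared by descending through t, comparing coordinates at products and sides at sums.

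A *t-annotation* of a symbolic run assigns an occurrence of 1 to each register. For each product in t, it also supplies local total preorders for that coordinate, which agree on shared registers. These data must induce the preorders of the run. An annotation thus has one network for each product.

Accept iff, for one of the terms t, some t-annotated symbolic run passes the following test at every product:

| Factor | Condition on its network |
|---|---|
| n | (F) |
| ω | (N) |
| ωⁿ | (W) |
| ω\* or (ωⁿ)\* | (N) or (W), respectively, with the order reversed |

The case and the terms depend only on 𝓛 and are built into the algorithm. We do not claim to compute them from a description of 𝓛.

**Theorem 1.** *Let 𝓛 be any fixed nonempty class of flows, and let C be Pt(𝓛) or Int(𝓛). With unary numbers, KB consistency is ExpTime-complete for SHIQ(C) and 2ExpTime-complete for SRIQ(C).*

# 3 Issues with Extensions

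All KBs in this chapter are in ALCF(C) and obey the path normal form of [1].

## 3.1 Rule Systems

It is convenient to present KBs as finite systems of rules

P(x₁,…,x_s) ← θ, P₁(ȳ₁), …, P_j(ȳ_j).

Here θ is a positive Boolean combination of constraints, and variables outside the head may be chosen freely. A **derivation** is a finite *or infinite* tree of rule instances with true constraints, having one child for each body atom.

To obtain a KB, take a concept name for each predicate, a functional concrete role g_x for each variable, and functional roles R₁, R₂, … for the body positions. A rule becomes the conjunction of:

- θ, with each constraint (x r y) replaced by ∃_c g_x,g_y.r;
- ∃R_i.P_i for i ≤ j, and ∀R_i.⊥ for the remaining positions;
- ∃_c g_y, R_i g_{x_e}.= whenever y is the e-th argument of the i-th body atom.

Each P is subsumed by the disjunction of its rules, and the ABox is Start(a). A derivation of Start is a model, and every model unravels into such a derivation. The translation is polynomial.

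## 3.2 Telling Flows Apart

The tableau of [1] consults C only about finite networks, so it treats all infinite flows alike. The next theorem says exactly which distinctions a correct procedure must make.

**Theorem 2.** *For every nonempty X ∈ 𝓕 ∪ {ℚ} there is a KB with point constraints that has a model over L iff X ≤ L. Moreover, Pt(𝓛) and Pt(𝓛′) have the same consistent SRIQ(C) KBs iff the same members of 𝓕 ∪ {ℚ} embed in their flows.*

For example, the nonzero ordinals below ω^ω give pairwise different logics, while all ordinals from ω^ω onwards give the same one. By Proposition 3 there are only countably many logics altogether.

## 3.3 A Lower Bound for Blocking

The blocking analysis of [1] aims at an elementary bound that depends only on the KB and the number of constraint relations. No such bound can serve all flows.

Put ℓ₀ = 1 and ℓ_{i+1} = 2^{ℓ_i}. Let B_i be the order with ℓ_i+1 points, and let

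L_d = B₀ + ℤ + B₁ + ℤ + ⋯ + ℤ + B_d.

**Theorem 3.** *For each d ≥ 1 there is a KB K_d with point constraints, of size polynomial in d, that has a model over L_d. In every such model, the values used form a copy of L_d, and there are more than ℓ_{d−1} pairwise non-bisimilar abstract elements.*

Unravelling a graph with N nodes along its edges produces at most N bisimilarity classes. So a completion graph that unravels in this way into a model of K_d over L_d needs more than ℓ_{d−1} nodes.

The rules of K_d follow. Every predicate other than Start carries p₀,q₀,…,p_d,q_d as additional arguments, and i ranges over 1,…,d.

- Start ← p₀<q₀<p₁<⋯<p_d<q_d, with the atoms Z(q_{i−1},p_i) and Tight_i(p_i,p_i) for all i.
- Z(a,b) ← a<x<b, Down(a,x), Up(x,b).
- Down(a,b) ← a<x<b, Down(a,x).
- Up(a,b) ← a<x<b, Up(x,b).
- Tight₀(h,h′) ← true.
- Tight_i(h,h′) ← Halve_i(p_i,q_i,p_{i−1},h,h′).
- Halve_i(a,b,c,h,h′) ← c = q_{i−1}.
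- Halve_i(a,b,c,h,h′) ← a<x<b, (x≤h or h′≤x), c<c′≤q_{i−1}, Halve_i(a,x,c′,h,h′), Halve_i(x,b,c′,h,h′), Tight_{i−1}(c,c′).

The logic cannot say that two points are consecutive. It can say that a block still has enough points when those between h and h′ are left out. In a block with no point to spare, this is a successor test. Each block then serves as a counter that measures the next one.

## 3.4 Restricted Intervals and Regions

Theorem 1 makes every interval of a flow available. This assumption cannot be omitted, and the theorem has no counterpart for arbitrary families of spatial regions.

**Theorem 4.** *For each of Allen's algebra and RCC8 there is a constraint system C with exactly the usual satisfiable finite networks, and hence with the patchwork property and decidable satisfiability, such that consistency in ALCF(C) is undecidable.*

## 3.5 Conclusion and Future Work

In SHIQ(C) and SRIQ(C), the choice of a flow of time changes which KBs are consistent, but never the complexity class of the problem. Yet no elementary blocking bound works for all flows, and patchwork alone does not guarantee decidability.

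We have not treated nominals, branching time or grounded circumscription. We also do not know the true growth rate of the smallest blocking bound that serves all flows.

# Appendix A: Analysis of the Decision Procedure

## A.1 Proof of Proposition 1

Rewrite each ¬R(a,b) as (∀R.¬B)(a) and B(b), with B fresh. Remove role chains and transitivity by the usual automaton construction [14, 15], which is polynomial for SHIQ and exponential for SRIQ. That construction recovers a model of the original KB by enlarging non-simple roles. Concrete concepts mention only simple roles, so it remains correct here.

Next give names to all subconcepts. What remains are assertions, Boolean conditions on concept names, conditions on single edges or loops, and axioms A ⊑ E with E a single restriction or its negation. Each such E is of one of two kinds:

- *existential*: it holds because of polynomially many neighbours and values, its witnesses;
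- *universal*: it stays true when neighbours or values are deleted.

Given a model, fix witnesses for every element and unravel as follows. The root node holds the named elements, of which we may assume there is at least one. Every other node holds one copy of an element. An element x receives a child for each of its abstract witnesses, except those already represented by x, by its parent element or, when x is in the root, by another named element.

Copy concept names, loops, roles between named elements, and roles in both directions between elements and their children. Of its concrete values, each element keeps those that are named or that are witnesses for itself or a neighbour. This leaves polynomially many children and values per node.

An element and its neighbours copy distinct elements of the original model, so universal restrictions survive. All witnesses have been kept, so existential restrictions survive too.

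A state now describes the structure on the elements of a node and its parent. Their values, and those of the constraint individuals, are held in registers, two for an interval. A transition checks that overlapping descriptions and values agree, and that the axioms hold at the elements of the node. At the root it also checks the assertions and the distinctness of constraint individuals. Dummy nodes and registers make m and k uniform.

These checks depend only on the states and the order of the registers, so the transitions can be listed in exponential time. The unravelled model gives a run. Conversely, the descriptions in a run glue together into a model. ∎

## A.2 Proof of Proposition 2

An infinite scattered order is a *right atom* if it embeds in each of its nonempty final segments. *Left atoms* are defined dually, and 1 is also called an atom. We use two results of Laver [13]; see also [16, Chapter 10].

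- The countable linear orders are well-quasi-ordered by embedding.
- Every countable scattered order is mutually embeddable with a finite sum of atoms.

**Lemma.** *For every finite set S of countable scattered orders there is a map φ: S → 𝓕, fixing 0 and 1, with φ(X) ≤ X and the following property. For members of S,*

*Y₁+⋯+Y_r ≤ X₁+⋯+X_s implies φ(Y₁)+⋯+φ(Y_r) ≤ φ(X₁)+⋯+φ(X_s).*

*Proof.* By decomposing the members of S and extending φ additively, we may assume that S consists of atoms and contains 1.

A left atom Y satisfies Y+1 ≤ Y. A right atom X does not: otherwise X+X ≤ X, hence X+1+X ≤ X, and iterating embeds ℚ in X. In particular, no atom is of both kinds.

For a right atom X let B(X) = {Y ∈ S : Y+1 ≤ X}. This set contains 1, and its members are strictly below X. We may therefore define recursively

φ(1) = 1 and φ(X) = (∑_{Y∈B(X)} φ(Y))·ω,

with the dual definition for left atoms. Each Y ∈ B(X) can be embedded in X so as to leave a nonempty final segment, which again contains X. Repeating this gives φ(X) ≤ X.

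Suppose Y₁+⋯+Y_r ≤ X. The case X = 1 is trivial, so by symmetry let X be a right atom. Then Y₁,…,Y_{r−1} ∈ B(X). If Y_r ∉ B(X), it is neither 1 nor a left atom, so it is a right atom with B(Y_r) ⊆ B(X). In either case φ(Y_r) ≤ φ(X). The first r−1 images fit into finitely many copies of the sum defining φ(X), and the last fits into the remaining copies.

Finally, suppose Y₁+⋯+Y_r ≤ X₁+⋯+X_s. The summands X_j cut the image of each Y_i into finitely many convex parts, and the first or last nonempty part contains a copy of Y_i. So we may assume that each Y_i lies in a single X_j, and apply the previous paragraph to each X_j. ∎

Now take a run over L. Discarding unused values, assume that L is countable. The *gaps* of a node are the open intervals, possibly empty or unbounded, into which its values cut L. Say that v *dominates* u if they have the same state and the same order of registers, and each gap of u embeds in the corresponding gap of v.

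Domination is a well-quasi-order, so there is a finite set U of nodes such that every node dominates a member of U. Include the root in U.

For u ∈ U, the values of u and its children cut L into finitely many *pieces*, namely those points and the intervals they leave. Apply the lemma to all pieces of all u ∈ U. Let X_u be the ordered sum of the images of the pieces of u. Then X_u ∈ 𝓕 and X_u ≤ L. The registers of u and its children still mark points of X_u, in their original order.

Let v be a child of u ∈ U, and let v dominate u′ ∈ U. Each gap of v is a sum of pieces of u, and each gap of u′ is a sum of pieces of u′. Applying the lemma gap by gap gives an embedding X_{u′} → X_u that sends the registers of u′ to those of v.

Start at the root, and continue at each child with the transition of its chosen member of U. Composing the embeddings along each branch gives a run over X_root. ∎

## A.3 Proof of Proposition 3

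Call a set *representable* if it is a finite union of sets ↓t. Since 𝓕 is well-quasi-ordered, its downward closed subsets are well-founded under inclusion. Suppose D is a minimal counterexample. Then 1 ∈ D, and D is not a union of two smaller downward closed sets. It follows that any two members of D have an upper bound in D.

Let D₊ be the downward closure of 1 and the members of D of the form X·ω. Define D₋ likewise with ω\*. Every member of D is a finite sum of members of P = D₊ ∪ D₋.

**Suppose P ≠ D.** We use the following theorem [17]. If P is a well-quasi-order, then every set of finite words over P that is downward closed in the subword ordering is a finite union of concatenations of sets B ∪ {ε} and B^{<ω}, with B ⊆ P downward closed. Here B^{<ω} is the set of all finite words over B.

Apply this to the words whose sum lies in D. By minimality, each B is some ↓t₁ ∪ ⋯ ∪ ↓t_r. The sums of the words in B^{<ω} then have downward closure ↓((t₁+⋯+t_r)·n). Concatenation corresponds to addition of terms. So D is representable, a contradiction.

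**Suppose P = D.** Then D equals D₊ or D₋, and by symmetry we take D = D₊. The set E = {X ∈ 𝓕 : X·ω ∈ D} is downward closed and contained in D. If E ≠ D, then E = ⋃↓t_i, and D = ↓1 ∪ ⋃↓(t_i·ω) is representable.

So E = D, that is, D is closed under multiplication by ω. It is also closed under sums, because X, Y ≤ Z implies X+Y ≤ Z·ω.

If also D = D₋, the same argument gives closure under multiplication by ω\*. Then D = 𝓕, which is excluded. Hence D₋ = ↓t₁ ∪ ⋯ ∪ ↓t_r. Put

D′ = ↓((t₁+⋯+t_r)·ωⁿ).

The closure properties of D give D′ ⊆ D. Conversely, D′ contains D₋ and is closed under sums and multiplication by ω. Induction on the construction of X ∈ D therefore gives X ∈ D′. Again D is representable, a contradiction. ∎

## A.4 Proof of Proposition 4

We use the following **separation property**. If x belongs to the subtree of u, y does not, and x ⪯ y, then x ⪯ c ⪯ y for some register c of u. The dual statement also holds. The reason is that every path of local comparisons out of the subtree passes through a register of u.

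**Part 1.** A solution in an ordinal exists iff ≺ is well-founded, and well-foundedness implies (W).

Conversely, suppose c₀ ≻ c₁ ≻ ⋯. By König's lemma there is a branch u₀,u₁,… such that the subtree of each u_j contains infinitely many c_n. Let b_j be a least register of u_j that is above some c_n. It is then above all later terms, so separation gives b_{j+1} ⪯ b_j.

Given j, choose c_n ≺ b_j, and choose j′ > j with c_n outside the subtree of u_{j′}. That subtree contains a later term, so separation gives b_{j′} ⪯ c_n ≺ b_j. The windows (−∞,b_j) violate (W).

**Part 2.** Suppose Splitter wins, and take any solution. Following his strategy to the next split shows that each winning window contains two disjoint winning windows, viewed as open intervals, with a point between them. Iterating selects a copy of ℚ. So the solution is not scattered.

For the converse, every partial order without a chain of type ℚ has a scattered linear extension [18]. It therefore suffices to show that Splitter wins if ≺ has a ℚ-chain.

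Call a window at u *rich* if a ℚ-chain of vertices from the subtree of u lies between its ends. The initial window is rich. We show that from any rich window, Splitter can force a split and then reach another rich window.

Choose z in the chain, and a depth d greater than that of z. Discard the finitely many members of the chain that are equivalent to a vertex of depth at most d. For a remaining member c and an ancestor node of depth at most d, define the *window of c* there by a greatest register below c and a least register above c. By separation, these windows refine one another down the branch.

In any finite colouring of ℚ, some colour class contains a copy of ℚ. Hence there are ℚ-subchains C′ ≺ z ≺ C″ with the following property. All members of C′ lie below one node u′ of depth d and have the same windows from u to u′. The same holds for C″ and a node u″.

Let w be the deepest common proper ancestor of u′ and u″. Down to w, Splitter takes the lower end from the window of C′ and the upper end from that of C″. At w he offers the windows (a′,b′) of C′ and (a″,b″) of C″ at the appropriate children.

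This is a split. If the children differ, two applications of separation give b′ ⪯ a″. If they coincide, they have depth d, so z lies outside their subtree and b′ ⪯ z ⪯ a″. Splitter then follows the windows of the chosen chain to depth d, where the window is rich.

**Part 3.** Necessity holds because a window containing finitely many points can shrink only finitely often.

For sufficiency, let the *weight* of a path of local comparisons be its number of strict edges. We show that the weights of paths from −∞ to y are bounded, for each y ≠ +∞ under (N), and for y = +∞ under (F). Assigning to each vertex its maximal weight then gives the required solution. Cycles have weight zero, so we consider only simple paths.

An *excursion at u* is a path between two registers of u whose inner vertices lie strictly below u. Consider the finitely many registers of the nodes on the branch to y and of their children, using the root if y = +∞. They cut every simple path from −∞ to y into boundedly many edges and excursions. If the weights are unbounded, there are thus excursions of arbitrarily large weight w, with upper end ⪯ y.

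Put M = mk+1. The registers of the children cut an excursion into at most M parts, each an edge or an excursion at a child. While the weight exceeds M, pass to a heaviest part. Its weight exceeds 1, so it is an excursion. Its ends form a window refining the previous one, and the step is proper whenever the weight drops.

Each step divides the weight by at most M, and the process stops because the path is finite. So there are at least log_M w − 1 proper steps.

If the run is regular and w is large, two of these windows, separated by a proper step, have equal subtrees and equal register indices. Repeating the part between them gives a descent forbidden by (N), respectively (F). ∎

## A.5 Termination

Each of (F), (N), (W) and (S) says that a player fails to win a Büchi game whose positions are windows. So each is recognized by an alternating parity tree automaton with O(k²) states.

We use two standard facts [19, 20]. An alternating parity tree automaton has an equivalent nondeterministic one with exponentially many states and polynomially many priorities. Emptiness of the latter is decidable in time polynomial in its size raised to the number of priorities, and a nonempty language contains a regular tree.

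For fixed 𝓛, a constant number of these conditions is combined with the local conditions on annotated symbolic runs. The algorithm therefore takes exponential time for SHIQ(C), and doubly exponential time for SRIQ(C). The matching lower bounds hold without constraints [21, 15].

## A.6 Soundness

Suppose the algorithm accepts. By Proposition 1, it suffices to find a run over a member of 𝓛.

In Case 1, the symbolic run has a solution in ℚ, which embeds in a member of 𝓛. In Case 2, Propositions 4 and 2 give a run over a member of 𝓕 = D.

In Case 3, take a regular annotated run that passes the tests. By Proposition 4 all its coordinate networks have solutions. Together they give a run over an order t[n,α], for some integer n and ordinal α. This order is defined like t[n], but with α in place of ωⁿ and α\* in place of (ωⁿ)\*. It is scattered, so Proposition 2 gives a run over a finitary X ≤ t[n,α].

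Induction on the construction of X gives an integer e ≥ n such that every well-ordered subset of X or X\* has type below ω^e. We claim that, for every suborder Y of X and every subterm s of t,

Y ≤ s[n,α] implies Y ≤ s[e].

Use induction on s. At a factor α, the copies met by Y form a well-ordered set that embeds in Y, and hence in ω^e. Apply the induction hypothesis inside each copy. The factor α\* is dual. At sums and at the other factors, apply the hypothesis to each part.

Thus X ≤ t[e], and t[e] embeds in a member of 𝓛.

## A.7 Completeness

A model over L ∈ 𝓛 gives a run, and hence a symbolic run. This settles Case 1, and Proposition 4 settles Case 2.

In Case 3, Proposition 2 gives a run over a member of D, and hence over t[n] for one of the terms t. Annotate it with the true occurrences and coordinates, giving unused coordinates arbitrary values in their factors. By Proposition 4 it passes all the tests. This completes the proof of Theorem 1. ∎

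# Appendix B: Analysis of the Examples

## B.1 Proof of Theorem 2

We use a variant of the classical description of orders by recursive equations [22]. A *splitting system* has finitely many symbols, each with at most one production s → s′ 1 s″. Let ⟨s⟩ be the left-to-right order of the occurrences of 1 in the full expansion of s. A symbol without a production denotes 0.

The production s → s 1 s yields ℚ. Every finitary order is also of the form ⟨s⟩. This is clear for 0 and 1, and the two kinds of operation are handled as follows.

- **Sums.** For s → s′ 1 s″ and t → t′ 1 t″, introduce (s,t)₀ → s′ 1 (s″,t)₁ and (s,t)₁ → (s,t′)₀ 1 t″. If one component has no production, identify the pair with the other. The right spine of s and the left spine of t are expanded alternately, so (s,t)₀ denotes ⟨s⟩+⟨t⟩.
- **Products.** Let X = X′+1+X″ be given by a production. Then X·ω = X′+1+(X″+X′+1)·ω. If y denotes X″+X′, then z → y 1 z denotes the last summand. The case of ω\* is dual.

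Turn each production into the rule

P_s(a,b) ← a<x<b, P_{s′}(a,x), P_{s″}(x,b).

Symbols without a production get the body "true". Include variants in which either bound is absent, and start with both absent. Derivations over L are then exactly the embeddings of ⟨s⟩ in L.

This proves the first statement, and the "only if" part of the second. The "if" part follows from Propositions 1 and 2, and from the fact that every symbolic run has a solution in ℚ. ∎

## B.2 Proof of Theorem 3

The atom Z(a,b) is derivable iff ℤ embeds between a and b. A copy of ℤ in L_d is coinitial in one ℤ-summand and cofinal in the same or a later one. The next copy lies wholly to the right of that last summand. So the d successive copies demanded by Start use one summand each, and p_i, q_i ∈ B_i for all i.

We prove the following by induction on i.

> In any derivation of Start, p_i and q_i are the ends of B_i. When p_j, q_j are the ends of B_j for all j ≤ i, and c < c′ lie in B_i, the atom Tight_i(c,c′) is derivable iff c and c′ are consecutive.

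This holds for i = 0, since B₀ has two points.

Assume it for the indices below i. In a derivation of Tight_i(h,h′), the counter c moves through B_{i−1} one point at a time. The Halve_i atoms therefore form a full binary tree of depth ℓ_{i−1}. Its inner nodes choose 2^{ℓ_{i−1}}−1 = ℓ_i−1 distinct points. Consequently, Tight_i(h,h′) is derivable iff at least ℓ_i−1 points lie strictly between p_i and q_i but not strictly between h and h′.

The block B_i has exactly ℓ_i−1 inner points. So Tight_i(p_i,p_i) is derivable iff p_i and q_i are its ends. In that case Tight_i(c,c′) is derivable iff no point lies between c and c′. This completes the induction.

The same argument shows that choosing the ends of the blocks gives a derivation of Start. Every derivation uses all points of all blocks, and a copy of ℤ in each ℤ-summand. So the values of every model form a copy of L_d.

Finally, follow R₁ from the element that represents the first Halve_d atom. This path has exactly ℓ_{d−1} edges and ends in an element without an R₁-successor. As R₁ is functional, its ℓ_{d−1}+1 elements are pairwise non-bisimilar. ∎

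## B.3 Proof of Theorem 4

Let 𝔐 contain the networks of all finite sets of real intervals, respectively of regions of the plane, and one infinite network N.

- For Allen's relations, N consists of the intervals [j,j+1] with j ∈ ℤ.
- For RCC8, N consists of the squares [j,j+1]×[0,1] with j ∈ ℤ, and of a bounded, strictly increasing sequence of concentric discs away from the squares.

The satisfiable finite networks are the usual ones. Patchwork and decidability of satisfiability concern only finite networks, so they are inherited from the usual systems [2].

Include Grow(x) in the rule for Start, and add the rule

Grow(x) ← (x r y), Grow(y),

where r is "meets", respectively "non-tangential proper part". Both relations are acyclic, so a derivation exists only over N, and over N one does exist.

Write x ∼ y for "meets or is met by", respectively "externally connected". In N this holds exactly between neighbouring unit intervals or squares. We can now use the familiar simulation of counters by a successor relation.

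Start chooses z ∼ z′, which fixes an origin and a direction. A counter with value j is the pair (x,x′) lying j steps from (z,z′) in that direction.

- An increment replaces it by (x′,y), where x′ ∼ y and y ≠ x.
- A decrement replaces it by (y,x), where y ∼ x and y ≠ x′.
- A zero test compares x with z.

Inequality is a disjunction of basic relations, so all of these are constraints of the permitted form.

Given a deterministic two-counter machine, introduce a predicate for each instruction, carrying z and the two counters. Write one rule for each outcome of an instruction, and none for the halting instruction. Start calls the first instruction with both counters zero. The resulting KB is consistent iff the machine does not halt, which is undecidable [23]. ∎

# References

1. A. Bhardwaj. Extending SROIQ with constraint networks and grounded circumscription. arXiv:1508.00116, 2015.
2. C. Lutz and M. Miličić. A tableau algorithm for description logics with concrete domains and general TBoxes. *J. Automated Reasoning* 38, 2007.
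3. S. Borgwardt, F. De Bortoli and P. Koopmann. The precise complexity of reasoning in ALC with ω-admissible concrete domains. arXiv:2405.19096, 2024.
4. F. Baader, S. Borgwardt, F. De Bortoli and P. Koopmann. Concrete domains meet expressive cardinality restrictions in description logics. *CADE*, 2025.
5. S. Demri and T. Gu. Robustness of constraint automata for description logics with concrete domains. arXiv:2601.19644, 2026.
6. C. Carapelle, A. Kartzow and M. Lohrey. Satisfiability of ECTL\* with constraints. *J. Computer and System Sciences* 82, 2016.
7. C. Carapelle and A.-Y. Turhan. Description logics reasoning w.r.t. general TBoxes is decidable for concrete domains with the EHD-property. *ECAI*, 2016.
8. C. Carapelle, S. Feng, A. Kartzow and M. Lohrey. Satisfiability of ECTL\* with local tree constraints. *Theory of Computing Systems* 61, 2017.
9. N. Labai, M. Ortiz and M. Šimkus. An ExpTime upper bound for ALC with integers. *KR*, 2020.
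10. S. Demri and K. Quaas. Constraint automata on infinite data trees: from CTL(Z)/CTL\*(Z) to decision procedures. *CONCUR*, 2023.
11. L. Segoufin and S. Toruńczyk. Automata based verification over linearly ordered data domains. *STACS*, 2011.
12. S. Demri and D. D'Souza. An automata-theoretic approach to constraint LTL. *Information and Computation* 205, 2007.
13. R. Laver. On Fraïssé's order type conjecture. *Annals of Mathematics* 93, 1971.
14. I. Horrocks, O. Kutz and U. Sattler. The even more irresistible SROIQ. *KR*, 2006.
15. Y. Kazakov. RIQ and SROIQ are harder than SHOIQ. *KR*, 2008.
16. J. G. Rosenstein. *Linear Orderings*. Academic Press, 1982.
17. M. Kabil and M. Pouzet. Une extension d'un théorème de P. Jullien sur les âges de mots. *RAIRO Informatique Théorique et Applications* 26, 1992.
18. R. Bonnet and M. Pouzet. Linear extensions of ordered sets. In *Ordered Sets*, Reidel, 1982.
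19. D. E. Muller and P. E. Schupp. Simulating alternating tree automata by nondeterministic automata. *Theoretical Computer Science* 141, 1995.
20. E. Grädel, W. Thomas and T. Wilke (eds.). *Automata, Logics, and Infinite Games*. LNCS 2500, 2002.
21. K. Schild. A correspondence theory for terminological logics: preliminary report. *IJCAI*, 1991.
22. B. Courcelle. Frontiers of infinite trees. *RAIRO Informatique Théorique* 12, 1978.
23. M. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.
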